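\documentclass[9pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Robust Group Consensus of Analytic Dissipative Multi-agent Systems under Nonnegative Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

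\begin{abstract}
Criteria for group consensus usually assume that the clusters satisfy the inter-cluster common influence condition, and they do not tell which groups a network of nonlinear agents will form. This paper determines the groups on an arbitrary nonnegative digraph. The agents are identical, real analytic and quadratically dissipative, and have no globally asymptotically stable equilibrium. Consensus is required to be uniform on bounded sets and to persist under a small common disturbance and a small fluctuation of the coupling strength. For every such agent with full-state coupling, this is achievable if and only if the clustering refines one canonical clustering, which is computed from the graph alone. Equivalently, it must refine a clustering that has common influence and cluster spanning trees. The same holds with positive semidefinite partial-state coupling for irreducible agents that obey a one-sided Lipschitz inequality. For irreducible agents, the final pattern of every trajectory is also specified under strong coupling and a generic small periodic perturbation. An example shows that the gap between distinct clusters can decay like a power of the coupling strength whose exponent is exponential in the number of agents.
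\end{abstract}

\begin{IEEEkeywords}
Group consensus; coupled nonlinear systems; equitable partitions; cluster spanning trees
\end{IEEEkeywords}

\section{Introduction}
A multi-agent system (MAS) whose digraph has no spanning tree cannot in general reach global consensus, but some of its agents may still agree with each other. Such group consensus appears in opinion dynamics and in networks of oscillators. The basic question is which groups of agents can be made to agree, given the graph and the individual dynamics.

For nonnegative weights, most results start from a clustering that satisfies the \emph{inter-cluster common influence condition}, also known as an external equitable partition. The relevant connectivity property is then that of containing \emph{cluster spanning trees}. It was used for nonlinear agents on bidirected graphs in \cite{Lu2010} and for single integrators on digraphs in \cite{Han2015}. Liu and Wong \cite{LiuWong} proved that, under common influence, it is necessary and sufficient for general linear agents on digraphs. They also showed that strongly coupled linear agents approach fixed convex combinations of the root states, as single integrators do \cite{Monaco2019}. They left the characterization of the pattern formed by nonlinear oscillators as an open problem.

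For nonlinear agents, symmetries and equitable partitions supply candidate patterns whose stability can be tested \cite{Pecora2014,Schaub2016}, and they describe the emergent dynamics under strong coupling \cite{Mattioni2022}. The difficulty is to exclude all other patterns. Common influence is necessary for invariance of the group consensus manifold, but convergence does not require invariance. For instance, let agents $1$ and $2$ listen to nobody, let agent $3$ listen equally to both, and let agent $4$ listen only to agent $3$. With linear dynamics and strong coupling, agents $3$ and $4$ agree, although $\{\{1\},\{2\},\{3,4\}\}$ is not equitable. The converse results known to us require invariance under a whole class of vector fields \cite{Neuberger2018,Aguiar2020}, or concern vector fields that are generic or can be perturbed freely within the network architecture \cite{Stewart2022,Joly}. They do not decide the question for a prescribed agent, such as the Lorenz system, with a prescribed linear coupling.

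This paper settles the question for a robust form of group consensus, in which the agent model and the graph stay fixed while a common input and the overall coupling strength may vary slightly in time. The agents are identical, analytic and dissipative, with an attractor that is not a single point. The results are as follows. a) Every nonnegative digraph has a canonical clustering $\cC^*$. For \emph{every} agent in this class with full-state coupling, robust group consensus is achievable exactly for the refinements of $\cC^*$. Common influence is thus derived rather than assumed, and the answer does not depend on the agent. Partial-state coupling is covered under Assumption \ref{as:coupling}(ii). b) For irreducible agents and a generic periodic perturbation, every exact synchrony pattern is equitable, at any coupling strength. In the setting of a), with strong coupling and a small perturbation, the final pattern of each trajectory is then determined by the behavior of the roots. c) On a digraph with $5k+2$ nodes, two agents that never reach robust consensus stay asymptotically within $O(\delta^{1-2^k})$ of each other, where $\delta$ is the coupling strength.

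The main new tool is Lemma \ref{lem:indep}, which states that copies of an irreducible agent started from distinct states and driven in common have linearly independent responses. The sufficiency part adapts the weighted variance argument of \cite{Lu2010}.

\emph{Notation}: $|\cdot|$ is the Euclidean norm, $\ones_U$ is the indicator vector of a set $U$, and $\otimes$ is the Kronecker product. Vector fields act on functions as derivations. For fields $Y_i$ and a word $w=i_1\cdots i_s$ we write $Y_w=Y_{i_1}\cdots Y_{i_s}$; the empty word is allowed. The letter $C$ denotes positive constants.

\section{Problem Statement}
Let $L$ identical agents, indexed by $\cI=\{1,\ldots,L\}$, obey
\begin{equation*}
\dot x_l=f(x_l)+Bu_l+d(t),\qquad x_l\in\RR^n,
\end{equation*}
where the disturbance $d$ is the same for all agents. A \emph{clustering} is a partition of $\cI$. It \emph{refines} another clustering if each of its clusters lies inside a cluster of the other.

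\subsection{The Robust Group Consensus Problem}
The inputs are $u_l=(\delta+\eta(t))K\sum_k w_{lk}(x_k-x_l)$. Here $w_{lk}\ge0$ is the weight of the link from $k$ to $l$ in a digraph $\cG$, $\delta>0$ is the nominal coupling strength, and $\eta$ is its fluctuation. With $\Gamma=BK$ and the Laplacian $\cL=[\ell_{lk}]$ of $\cG$, the closed loop is
\begin{equation}\label{eq:mas}
\dot x_l=f(x_l)+d(t)-(\delta+\eta(t))\Gamma\sum_{k=1}^L\ell_{lk}x_k .
\end{equation}
A \emph{perturbation} is a bounded piecewise continuous function $\sigma=(d,\eta):\RR\to\RR^{n+1}$, and $\|\sigma\|$ is its supremum norm.

\begin{definition}\label{def:rgc}
The MAS \eqref{eq:mas} achieves \emph{robust group consensus} with respect to (w.r.t.) a clustering $\cC$ at strength $\delta$ if there is $\varepsilon>0$ such that the following holds for each perturbation with $\|\sigma\|\le\varepsilon$. For all $r,\gamma>0$ there is $T$ such that $|x_l(t)-x_k(t)|\le\gamma$ whenever $l,k$ share a cluster, $t_0\in\RR$, $|x(t_0)|\le r$ and $t\ge t_0+T$.
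\end{definition}

For linear agents under common influence, the intra-cluster differences satisfy a closed linear equation in which $d$ does not appear. In that setting Definition \ref{def:rgc} is therefore equivalent to group consensus as defined in \cite{LiuWong}. Remark \ref{rem:accident} explains why some robustness must be demanded of nonlinear agents.

\subsection{Useful Graph Theory}
The \emph{root components} $\cR_1,\ldots,\cR_m$ of $\cG$ are its strongly connected components without incoming links. Their union is $\cR$, and the nodes of $\cF=\cI\setminus\cR$ are \emph{followers}. Let $\cL_p$ and $\cL_{\cF}$ be the principal blocks of $\cL$ on $\cR_p$ and $\cF$.

The following facts are standard \cite{Caughman2006,Berman1994}. The block $\cL_{\cF}$ is a nonsingular $M$-matrix. The kernel of $\cL$ has a basis $h^1,\ldots,h^m$, where $h^p$ equals $1$ on $\cR_p$ and $0$ at all nodes not reachable from $\cR_p$, and $\sum_ph^p=\ones_{\cI}$. As $t\to\infty$, $e^{-t\cL}$ tends to a projection onto this kernel. Finally, there are weights $q_l>0$ and a number $\lambda>0$ such that $(q_l)_{l\in\cR_p}$ is a left null vector of $\cL_p$ and
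\begin{equation}\label{eq:lambda}
\begin{aligned}
y^TQ_p\cL_py&\ge\lambda y^TQ_py &&\text{if }\textstyle\sum_{l\in\cR_p}q_ly_l=0,\\
y^TQ_{\cF}\cL_{\cF}y&\ge\lambda y^TQ_{\cF}y&&\text{for all }y,
\end{aligned}
\end{equation}
where $Q_p$ and $Q_{\cF}$ are the diagonal matrices of the weights. In particular, $y^TQ_p\cL_py\ge0$ for all $y$.

For a clustering $\cP$, let $\Delta(\cP)\subset\RR^L$ consist of the vectors that are constant on its clusters. Call $\cP$ \emph{equitable} if $\cL\Delta(\cP)\subset\Delta(\cP)$. This says that for every cluster $U$ the sum $\sum_{k\in U}\ell_{lk}$ depends only on the cluster of $l$, which is the common influence condition.

\begin{definition}\label{def:canon}
Let $\pi$ be a partition of $\{1,\ldots,m\}$, and put $h^J=\sum_{p\in J}h^p$ for each block $J$. The clustering $\cC^*(\pi)$ is obtained as follows:
\begin{enumerate}
\item put $l$ and $k$ together if $h^J_l=h^J_k$ for all blocks $J$;
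\item split the current clusters according to the entries of the vectors $\cL\ones_U$, where $U$ ranges over the current clusters, and repeat until nothing changes.
\end{enumerate}
When all blocks of $\pi$ are singletons, the outcome of step 1) is denoted by $\cC^0$, and the final outcome is the \emph{canonical clustering} $\cC^*$.
\end{definition}

Step 2) is the usual refinement procedure (see, e.g., \cite{Zhang2014}) and stops within $L$ rounds.

\begin{lemma}\label{lem:canon}
(a) $\cC^*(\pi)$ is equitable. Nodes of $\cR_p$ and $\cR_{p'}$ share one of its clusters if and only if $p$ and $p'$ share a block of $\pi$.

(b) Let $\cP$ be equitable, and suppose that no cluster of $\cP$ meets two root components from different blocks of $\pi$. Then $\cP$ refines $\cC^*(\pi)$.
\end{lemma}
\begin{IEEEproof}
(a) Equitability is the stopping rule. The claim on root nodes holds after step 1). The row of $\cL$ at a root node is supported in its own component, so its sum over every current cluster is zero. Hence step 2) never separates root nodes.

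(b) Fix a block $J$, and let $U$ be the union of the clusters of $\cP$ that meet some $\cR_p$ with $p\in J$. Then $\ones_U$ agrees with $h^J$ on $\cR$, so $h^J=\lim_{t\to\infty}e^{-t\cL}\ones_U\in\Delta(\cP)$. Thus $\cP$ refines the outcome of step 1). If $\cP$ refines the current clustering, all vectors used in step 2) lie in $\Delta(\cP)$, so $\cP$ refines the next one.
\end{IEEEproof}

\subsection{Assumptions}
No assumption is made on $\cG$. The first two assumptions concern the isolated agent.

\begin{assumption}\label{as:diss}
The map $f$ is real analytic on $\RR^n$, and there are $a,b>0$ with $\xi^Tf(\xi)\le b-a|\xi|^2$ for all $\xi$.
\end{assumption}

Fix $R>0$ such that $ar^2-r-b\ge1$ for $r\ge R$, and let $\cB=\{\xi:|\xi|\le R\}$. The flow $\Phi_t$ of $f$ exists for $t\ge0$, and $\cB$ is forward invariant and absorbs bounded sets. The global attractor $\cA=\bigcap_{t\ge0}\Phi_t(\cB)$ is compact and connected, satisfies $\Phi_t(\cA)=\cA$, and is the union of the trajectories that are bounded on all of $\RR$ \cite{Hale1988}.

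\begin{assumption}\label{as:nontrivial}
The attractor $\cA$ has more than one point. Equivalently, $\dot\xi=f(\xi)$ has no globally asymptotically stable equilibrium.
\end{assumption}

This is the counterpart of the requirement in \cite{LiuWong} that the system matrix is not Hurwitz. No affine $f$ satisfies both assumptions.

Call $f$ \emph{irreducible} if $\{0\}$ and $\RR^n$ are the only subspaces that are invariant under all Jacobians $Df(\xi)$.

\begin{assumption}\label{as:coupling}
Either (i) $\Gamma=I_n$, or (ii) $\Gamma$ is nonzero, symmetric and positive semidefinite, $f$ is irreducible, and there are $\rho,\alpha>0$ such that for all $\xi,\xi'\in\RR^n$, with $e=\xi-\xi'$,
\begin{equation}\label{eq:quad}
e^T(f(\xi)-f(\xi'))\le\rho\, e^T\Gamma e-\alpha|e|^2 .
\end{equation}
\end{assumption}

In case (i), \eqref{eq:quad} holds automatically on $\cB$, with $\alpha=1$ and $\rho$ equal to one plus a Lipschitz constant of $f$ on $\cB$. We put $\Omega=\cB$ in case (i) and $\Omega=\RR^n$ in case (ii), and define
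\begin{equation*}
\delta^*=\rho/\lambda,\qquad \varepsilon_\delta=\min\{1,\delta-\delta^*\}.
\end{equation*}

It is enough that the assumptions hold after an affine change of coordinates. For example, a gain $K=B^TP$ with $P>0$, as used in \cite{LiuWong}, gives a symmetric positive semidefinite $\Gamma$ in the coordinates $P^{1/2}\xi$. Case (i) covers the Lorenz system with Rayleigh parameter above one, the Stuart--Landau oscillator, and $f(\xi)=\xi-\xi^3$. Case (ii) covers the voltage-coupled FitzHugh--Nagumo model
\begin{equation*}
f(\xi)=(\xi_1-\xi_1^3/3-c_1\xi_2+c_0,\;c_1\xi_1-c_2\xi_2)^T,\quad c_1,c_2>0,
\end{equation*}
with $\Gamma=\mathrm{diag}(1,0)$, whenever it oscillates or has several equilibria.

\section{Achieving Robust Group Consensus}
We first show that agreement which survives perturbations must be equitable. We then combine this with a Lyapunov estimate, and finally restate the result in terms of cluster spanning trees.

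\subsection{Necessary and Sufficient Graph Topologies}
Let $\cS$ be the semigroup of maps of $\RR^n$ generated by all translations and the maps $\Phi_t$, $t\ge0$. The following lemma is proved in the Appendix, which also contains the auxiliary Lemmas \ref{lem:analytic} and \ref{lem:probe}.

\begin{lemma}\label{lem:indep}
Let $f$ be irreducible and satisfy Assumptions \ref{as:diss} and \ref{as:nontrivial}. Let $\psi:\RR^n\to\RR$ be analytic and nonconstant, and let $\xi_1,\ldots,\xi_N\in\RR^n$ be distinct. If real numbers $c_j$ satisfy
\begin{equation}\label{eq:relation}
\sum_{j=1}^Nc_j\psi(g(\xi_j))=0\quad\text{for all }g\in\cS,
\end{equation}
then $c_1=\cdots=c_N=0$.
\end{lemma}

On $\RR^{nL}$, let $F_0(x)=(f(x_1),\ldots,f(x_L))$ and $F_{n+1}(x)=-(\cL\otimes\Gamma)x$. For $1\le i\le n$, let $F_i$ be the constant field that translates every agent along the $i$th coordinate. The \emph{orbit} of $x$ is the set of states reached from $x$ by finitely many forward flows of $F_0,\pm F_1,\ldots,\pm F_n,F_{n+1}$. Let $\cP(x)$ be the clustering in which $l$ and $k$ are together if $y_l=y_k$ for every $y$ in this orbit.

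\begin{lemma}\label{lem:rigid}
Let $f$ be irreducible and satisfy Assumptions \ref{as:diss} and \ref{as:nontrivial}, and let $\Gamma$ be any nonzero matrix. Then $\cP(x)$ is equitable for every $x\in\RR^{nL}$.
\end{lemma}
\begin{IEEEproof}
Let $U_1,\ldots,U_N$ be the clusters, and let $l,k$ share one of them. Differentiating $y_l-y_k=0$ along $F_{n+1}$ gives
\begin{equation}\label{eq:linrel}
\sum_{v\in\cI}(\ell_{lv}-\ell_{kv})\Gamma y_v=0
\end{equation}
throughout the orbit. By Lemma \ref{lem:analytic}(b), the orbit contains a state in which the clusters take pairwise distinct values $\xi_1,\ldots,\xi_N$. Applying one map $g\in\cS$ to all agents keeps this state in the orbit. Hence \eqref{eq:linrel} yields \eqref{eq:relation}, where $\psi(\xi)$ is a component of $\Gamma\xi$ that is not identically zero and $c_j=\sum_{v\in U_j}(\ell_{lv}-\ell_{kv})$. Lemma \ref{lem:indep} gives $c_j=0$ for all $j$.
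\end{IEEEproof}

The orbit is related to small perturbations as follows. For a constant value $\sigma=(d,\eta)$, the right-hand side of \eqref{eq:mas} is the field $F_0+\sum_{i=1}^nd_iF_i+(\delta+\eta)F_{n+1}$. Take any $n+2$ affinely independent values of $\sigma$, however close together, and call the resulting fields $Y_0,\ldots,Y_{n+1}$. They have the same real linear span as $F_0,\ldots,F_{n+1}$. By Lemma \ref{lem:analytic}(a), $\cP(x)$ separates $l$ from $k$ if and only if
\begin{equation}\label{eq:words}
Y_w(x_l-x_k)\ne0\ \text{ at }x\text{ for some word }w .
\end{equation}

Next come the estimates. Let $s_p$ be the $q$-weighted mean of the states in $\cR_p$, and let $V_p=\sum_{l\in\cR_p}q_l|x_l-s_p|^2$. Given $\pi$, assign a reference state to each cluster of $\cC^*(\pi)$. It is the state of one chosen root node if the cluster meets $\cR$, and the $q$-weighted mean of the cluster otherwise. Let $z_l$ be the reference state of the cluster of $l$, and put $e_l=x_l-z_l$ and $V_{\cF}=\sum_{l\in\cF}q_l|e_l|^2$.

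\begin{lemma}\label{lem:lyap}
Let Assumptions \ref{as:diss} and \ref{as:coupling} hold.

(a) If $\|\sigma\|\le\min\{1,\delta\}$, the solutions with $|x(t_0)|\le r$ are bounded on $[t_0,\infty)$, and all their agents enter $\Omega$ and stay there. The bound and the time needed to enter are independent of the solution and of $t_0$.

(b) If $\delta>\delta^*$ and $\|\sigma\|\le\varepsilon_\delta$, then, while all agents are in $\Omega$,
\begin{equation}\label{eq:decay}
\dot V_p\le-2\alpha V_p,\qquad \dot V_{\cF}\le-\alpha V_{\cF}+C|e_{\cR}|^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $\delta(t)=\delta+\eta(t)\ge0$. Since $\Gamma$ is symmetric and positive semidefinite, \eqref{eq:lambda} can be applied to each coordinate of the vectors $\Gamma^{1/2}x_l$ or $\Gamma^{1/2}e_l$.

(a) For $W=\sum_{l\in\cR_p}q_l|x_l|^2$, the coupling contributes a nonpositive term to $\dot W$, so $\dot W\le-2aW+C(1+\sqrt W)$. Thus the root states are bounded. An inequality of the same form then holds for $W=\sum_{l\in\cF}q_l|x_l|^2$. In case (i), let $l$ be an index at which $|x_l|$ is largest. The coupling term has nonpositive inner product with $x_l$, so $x_l^T\dot x_l\le b+|x_l|-a|x_l|^2\le-1$ whenever $|x_l|\ge R$. This proves the claim about $\Omega$.

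(b) Now $\lambda\delta(t)\ge\rho$. Put $\tilde x_l=x_l-s_p$ for $l\in\cR_p$. Since $\sum q_l\tilde x_l=0$,
\begin{equation*}
\tfrac12\dot V_p=\sum_{l\in\cR_p}q_l\tilde x_l^T(f(x_l)-f(s_p))-\delta(t)\tilde x^T(Q_p\cL_p\otimes\Gamma)\tilde x .
\end{equation*}
As $\Omega$ is convex, \eqref{eq:quad} and \eqref{eq:lambda} bound this by $-\alpha V_p$. Next, for every $l\in\cI$,
\begin{equation}\label{eq:error}
\dot e_l=f(x_l)-f(z_l)-\delta(t)\Gamma\sum_k\ell_{lk}e_k+v_l,
\end{equation}
where $v_l=f(z_l)+d-\delta(t)\Gamma\sum_k\ell_{lk}z_k-\dot z_l$. By equitability, $v_l$ is constant on each cluster. On a cluster without root nodes we have $\sum q_le_l=0$, so $v_l$ contributes nothing to $\dot V_{\cF}$. On a cluster with chosen root node $l_0$ we have $e_{l_0}\equiv0$, and \eqref{eq:error} at $l_0$ gives $v_l=\delta(t)\Gamma\sum_k\ell_{l_0k}e_k$. This involves only root errors. Therefore
\begin{equation*}
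\tfrac12\dot V_{\cF}\le-\alpha V_{\cF}+(\rho-\lambda\delta(t))e_{\cF}^T(Q_{\cF}\otimes\Gamma)e_{\cF}+C|e_{\cR}||e_{\cF}|.
\end{equation*}
The middle term is nonpositive, and Young's inequality gives \eqref{eq:decay}.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:diss}--\ref{as:coupling}, the following are equivalent for every nonnegative digraph $\cG$ and every clustering $\cC$:
\begin{itemize}
\item[(a)] the MAS \eqref{eq:mas} achieves robust group consensus w.r.t.\ $\cC$ at some strength $\delta>0$;
\item[(b)] it does so at every strength $\delta>\delta^*$;
\item[(c)] $\cC$ refines the canonical clustering $\cC^*$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(c) $\Rightarrow$ (b): Take $\varepsilon=\varepsilon_\delta$ and apply Lemma \ref{lem:lyap} to $\cC^*$. Each cluster meets at most one root component, so $|e_{\cR}|^2\le C\sum_pV_p$. By \eqref{eq:decay}, all $e_l$ decay exponentially, uniformly in $t_0$ and over bounded sets of initial states. The implication (b) $\Rightarrow$ (a) is trivial.

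(a) $\Rightarrow$ (c) for irreducible $f$: The attractor $\cA$ is connected and has more than one point, so it is infinite. Choose $m$ solutions $\xi^1(t),\ldots,\xi^m(t)$ of the isolated agent that lie in $\cA$ and are distinct at $t=0$. For each positive integer $\nu$, start the unperturbed MAS at time $-\nu$, with the agents of $\cR_p$ at $\xi^p(-\nu)$ and the followers at $0$. These solutions are uniformly bounded by Lemma \ref{lem:lyap}(a). A subsequence therefore converges to a bounded solution $x(t)$ on $(-\infty,0]$ with $x_l=\xi^p$ for $l\in\cR_p$.

By Lemma \ref{lem:rigid}, $\cP(x(0))$ is equitable. None of its clusters meets two root components, so it refines $\cC^*$ by Lemma \ref{lem:canon}(b). It remains to show that $\cC$ refines $\cP(x(0))$.

Suppose that $l,k$ share a cluster of $\cC$ but not of $\cP(x(0))$. Choose the $n+2$ values in \eqref{eq:words} with norm at most the $\varepsilon$ of Definition \ref{def:rgc}. By Lemma \ref{lem:probe}, there is a perturbation supported in $[0,1]$, with $\|\sigma\|\le\varepsilon$, under which the continuation of $x$ has $x_l(t_1)\ne x_k(t_1)$ for some $t_1\ge0$. But this solution is bounded in the past. Letting $t_0\to-\infty$ in Definition \ref{def:rgc} gives $x_l(t_1)=x_k(t_1)$, a contradiction.

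(a) $\Rightarrow$ (c) for reducible $f$: Here $\Gamma=I_n$, and we use induction on $n$. Every scalar agent is irreducible. Let $E$ be a nontrivial subspace invariant under all $Df(\xi)$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. Then $\Pi f(\xi)=\bar f(\Pi\xi)$, where $\bar f=\Pi f|_{E^\perp}$ satisfies Assumption \ref{as:diss}.

Suppose first that $\bar f$ satisfies Assumption \ref{as:nontrivial}. Every solution of the network of agents $\bar f$ is the projection of the solution of \eqref{eq:mas} with the same initial state and perturbation. That network thus inherits (a), and the induction hypothesis gives (c).

Otherwise the attractor of $\bar f$ is a single equilibrium $\bar\xi\in E^\perp$. Trajectories bounded on $\RR$ project to such trajectories, so $\cA\subset\bar\xi+E$. For $e\in E$, the vector $\tilde f(e)=f(\bar\xi+e)$ lies in $E$, and
\begin{equation*}
e^T\tilde f(e)=(\bar\xi+e)^Tf(\bar\xi+e)\le b-a|e|^2 .
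\end{equation*}
Hence $\tilde f$ satisfies Assumption \ref{as:diss} on $E$, and its attractor $\cA-\bar\xi$ satisfies Assumption \ref{as:nontrivial}. For $d(t)\in E$, the network of agents $\tilde f$ is the restriction of \eqref{eq:mas} to the invariant set $(\bar\xi+E)^L$. It inherits (a), and the induction hypothesis applies again.
\end{IEEEproof}

\begin{remark}
The agent influences the threshold $\delta^*$ but not the clustering. Bistable, periodic and chaotic agents all lead to the same $\cC^*$, and no weak or intermediate coupling strength enforces any additional robust agreement. Inequality \eqref{eq:quad} is used only for sufficiency.
\end{remark}

\begin{remark}\label{rem:linear}
Linear agents behave differently. Let $f(\xi)=A\xi$ satisfy \eqref{eq:quad}, and put $e_l=x_l-\sum_ph^p_ls_p$. Then $\dot e=(I_L\otimes A-\delta(t)\cL\otimes\Gamma)e$, and the estimates \eqref{eq:decay} hold for this error. Strongly coupled linear agents thus achieve robust group consensus w.r.t.\ $\cC^0$, the pattern found in \cite{LiuWong}. The splitting in step 2) of Definition \ref{def:canon} is therefore caused by nonlinearity, and not by the perturbations alone.
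\end{remark}

\begin{remark}\label{rem:accident}
Necessity fails if one only asks for $x_l-x_k\to0$ from all initial states, at one strength and with $\sigma=0$. Take $f(\xi)=\xi-\xi^3$, $\Gamma=1$ and $\delta=2$. Let eleven followers listen to two root nodes with weights $\beta_j$ and $1-\beta_j$, where the $\beta_j\in(0,1)$ are distinct. The roots have nine possible pairs of limits, and each pair determines the limits of the followers. So some nonzero $c\in\RR^{11}$ with zero sum annihilates all nine limit vectors. Scale $c$ so that its positive and negative parts each sum to one, and add two agents that listen to the followers with these two parts as weights. The two agents have equal limits from every initial state. Yet $\cC^*$ separates them, since it separates the eleven followers.
\end{remark}

\subsection{An Alternative Condition}
Recall that $\cG$ contains cluster spanning trees w.r.t.\ a clustering if, for each cluster, some node of $\cG$ reaches all nodes of that cluster. Theorem \ref{thm:main} can be put in the form of \cite[Theorem 2]{LiuWong}, with common influence moved from the hypotheses into the criterion.

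\begin{theorem}\label{thm:trees}
Under Assumptions \ref{as:diss}--\ref{as:coupling}, the MAS \eqref{eq:mas} achieves robust group consensus w.r.t.\ $\cC$ at some strength if and only if $\cC$ refines a clustering $\cP$ that satisfies the common influence condition and w.r.t.\ which $\cG$ contains cluster spanning trees.
\end{theorem}
\begin{IEEEproof}
No node reaches two root components. Hence no cluster of such a $\cP$ meets two of them, and $\cP$ refines $\cC^*$ by Lemma \ref{lem:canon}(b). Conversely, $\cC^*$ is such a clustering. It is equitable, and on each of its clusters the $h^p$ are constant and sum to one. So some $h^p$ is nonzero on the whole cluster, which is then reachable from any node of $\cR_p$. Now apply Theorem \ref{thm:main}.
\end{IEEEproof}

\section{Consensus Patterns of Individual Trajectories}
Theorem \ref{thm:main} quantifies over all initial states and all small perturbations. We now fix one perturbation and one initial state. The root components may then happen to synchronize with each other, and the pattern depends on which of them do.

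\subsection{Final Patterns with Strong Coupling Strengths}
Give the continuous $1$-periodic perturbations the supremum norm. A \emph{residual} set of them contains a countable intersection of open dense sets, so it has elements of arbitrarily small norm. If a state $y$ is constant on each root component, let $\pi_y$ be the partition of $\{1,\ldots,m\}$ according to these constant values.

\begin{theorem}\label{thm:pattern}
Let $f$ be irreducible and satisfy Assumptions \ref{as:diss} and \ref{as:nontrivial}. There is a residual set $\Sigma$ of continuous $1$-periodic perturbations, depending only on $f$, such that the following holds for every $\sigma\in\Sigma$, every nonnegative digraph, every $\Gamma\ne0$, every $\delta>0$ and every solution $x$ of \eqref{eq:mas} on $[0,\infty)$.

(a) The clustering defined by $x_l\equiv x_k$ on $[0,1]$ is equitable.

(b) Suppose also that Assumption \ref{as:coupling} holds, $\delta>\delta^*$ and $\|\sigma\|\le\varepsilon_\delta$. Then $x_l(t)-x_k(t)\to0$ if and only if $l$ and $k$ share a cluster of $\cC^*(\pi_y)$ for every limit point $y$ of the sequence $x(1),x(2),\ldots$. In particular, if
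\begin{equation}\label{eq:apart}
\limsup_{t\to\infty}\ \min_{p\ne p'}|s_p(t)-s_{p'}(t)|>0,
\end{equation}
then the final pattern of $x$ is exactly $\cC^*$.
\end{theorem}
\begin{IEEEproof}
Fix $L$ and indices $l,k$. Treat $\delta$ and the entries of $\cL$ and $\Gamma$ as additional state variables with zero derivative. Solutions exist for all $t\ge0$ by Assumption \ref{as:diss}. The extended states at which some $F_w(x_l-x_k)$ is nonzero form an open set, which is a countable union of compact sets $\cK$. Let $\Sigma_{\cK}$ consist of the periodic perturbations for which $x_l\not\equiv x_k$ on $[0,1]$ along every solution starting in $\cK$. This set is open, by compactness and continuous dependence.

To prove that it is dense, take $\sigma$ and $\gamma>0$. Choose the $n+2$ values in \eqref{eq:words} within $\gamma$ of $\sigma(0)$. Lemma \ref{lem:probe} gives a piecewise constant signal on $[0,\tau]$, taking these values, under which $x_l\not\equiv x_k$ for all initial states in $\cK$. We may take $\tau<1$ so small that $|\sigma(t)-\sigma(0)|\le\gamma$ on $[0,\tau]$. Replace $\sigma$ by this signal on $[0,\tau]$. By compactness, the separation property survives a bounded modification on a set of sufficiently small measure. Interpolating linearly across the jumps, including those at $0$ and $\tau$, therefore gives an element of $\Sigma_{\cK}$ within $2\gamma$ of $\sigma$. Let $\Sigma$ be the intersection of these countably many sets, over all $L$, $l$, $k$ and $\cK$.

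(a) By the choice of $\Sigma$, agents that coincide on $[0,1]$ share a cluster of $\cP(x(0))$. This clustering is equitable by Lemma \ref{lem:rigid}, so $\Delta(\cP(x(0)))\otimes\RR^n$ is invariant under \eqref{eq:mas}. The latter subspace contains $x(0)$, so agents sharing a cluster do coincide. The clustering in (a) thus equals $\cP(x(0))$.

(b) By Lemma \ref{lem:lyap}(a) and periodicity, each limit point $y$ is the value at $t=0$ of a solution $y(t)$ that is bounded on $\RR$ and has all agents in $\Omega$. Integrating \eqref{eq:decay} from $-\infty$ gives $V_p\equiv0$ along it. The root components then all solve $\dot\xi=f(\xi)+d(t)$, so two of them agree either always or never. For $\pi=\pi_y$ we obtain $e_{\cR}\equiv0$, and \eqref{eq:decay} gives $V_{\cF}\equiv0$.

Hence $\cC^*(\pi_y)$ refines the clustering that (a) associates with $y(t)$. The reverse refinement follows from (a) and Lemma \ref{lem:canon}(b), so the two are equal. By compactness, $x_l-x_k\to0$ if and only if $y_l\equiv y_k$ on $[0,1]$ for every limit point $y$. This proves the first claim.

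Under \eqref{eq:apart}, choose $t_j\to\infty$ along which the root means stay apart, and let $y$ be a limit point of $x(\lfloor t_j\rfloor)$. Then $\pi_y$ consists of singletons. Since $\cC^*$ refines every $\cC^*(\pi)$ by Lemma \ref{lem:canon}, the final pattern is $\cC^*$.
\end{IEEEproof}

\subsection{An Example}
The following digraphs show that the clusters of $\cC^*$ may be too close to be told apart by simulation. Let $\Gamma=I_n$, and let $f$ satisfy Assumptions \ref{as:diss} and \ref{as:nontrivial}. We denote each node and its state by the same symbol. Start with two root nodes $\mathsf y_0,\mathsf z_0$. For $j=0,\ldots,k-1$, add five nodes of in-degree one that listen to the indicated combinations:
\begin{gather*}
\mathsf a_j\leftarrow\mathsf y_j,\qquad \mathsf b_j\leftarrow\mathsf z_j,\qquad \mathsf c_j\leftarrow\tfrac12(\mathsf y_j+\mathsf z_j),\\
\mathsf y_{j+1}\leftarrow\tfrac12(\mathsf a_j+\mathsf b_j),\qquad \mathsf z_{j+1}\leftarrow\mathsf c_j .
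\end{gather*}
There are $L=5k+2$ nodes. For $k\ge1$, the nodes $\mathsf y_k$ and $\mathsf z_k$ share a cluster of $\cC^0$, so they would agree if the agents were linear.

In an equitable clustering, two nodes of in-degree one that share a cluster receive equal weights from every cluster. So if $\mathsf y_{j+1}$ and $\mathsf z_{j+1}$ share a cluster, then so do $\mathsf a_j$, $\mathsf b_j$ and $\mathsf c_j$, and hence so do $\mathsf y_j$ and $\mathsf z_j$. By induction, $\cC^*$ separates $\mathsf y_k$ from $\mathsf z_k$. By Theorem \ref{thm:main}, no coupling strength makes them agree robustly.

Their gap is nevertheless tiny. Let $\kappa$ and $M$ bound the norms of $Df$ and $D^2f$ on $\cB$. Suppose that $\|\sigma\|\le1$ and $\underline\delta:=\delta-1\ge2\kappa$, and let $D_j=\limsup_{t\to\infty}|\mathsf y_j-\mathsf z_j|$. An inequality
\begin{equation*}
\tfrac{d}{dt}|e|\le\kappa|e|+\delta(t)(|e_{\rm in}|-|e|)+|v|
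\end{equation*}
implies $\limsup|e|\le2\limsup|e_{\rm in}|+2\limsup|v|/\underline\delta$. Taking $e=\mathsf a_j-\mathsf b_j$ gives $\limsup|e|\le2D_j$. For $e=\frac12(\mathsf a_j+\mathsf b_j)-\mathsf c_j$ the inputs cancel, and Taylor's formula gives $|v|\le M|\mathsf a_j-\mathsf b_j|^2/8$. Hence $\limsup|e|\le MD_j^2/\underline\delta$. One more application gives $D_{j+1}\le2MD_j^2/\underline\delta$. Since $D_0\le2R$,
\begin{equation*}
D_k\le2R\,\bigl(4MR/\underline\delta\bigr)^{2^k-1}.
\end{equation*}
With $27$ agents and $\underline\delta\ge\max\{2\kappa,40MR\}$, two distinct clusters are asymptotically within $2R\cdot10^{-31}$ of each other.

\section{Conclusions}
For identical analytic dissipative agents with a nontrivial attractor, coupled as in Assumption \ref{as:coupling}, robust group consensus on a nonnegative digraph is decided by one clustering of the graph. It is the coarsest clustering with common influence and cluster spanning trees, and it can be strictly finer than the pattern of linear agents. For irreducible agents under strong coupling and a generic small periodic perturbation, the same construction gives the final pattern of every trajectory.

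The necessity proof uses both the common disturbance and the fluctuation of the coupling strength. We do not know whether one of them alone is enough. Reducible agents with partial-state coupling, and nonidentical agents, also remain to be treated.

\appendices
\section{}
We need two preliminary lemmas. The first is standard in nonlinear observability (see, e.g., \cite{Hermann1977}). The second, together with its use in Theorem \ref{thm:pattern}, is an elementary variant of Sussmann's universal inputs \cite{Sussmann1979}. A \emph{schedule} is a finite sequence of fields from a given family, each followed for a nonnegative time. The orbit of a point is the set of endpoints of all schedules started there.

\begin{lemma}\label{lem:analytic}
Let $Y_1,\ldots,Y_r$ be forward complete analytic vector fields on a Euclidean space.

(a) An analytic function $\chi$ vanishes on the orbit of $x$ if and only if $Y_w\chi(x)=0$ for all words $w$.

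(b) If none of finitely many analytic functions vanishes identically on the orbit, then they are simultaneously nonzero at some point of it.
\end{lemma}
\begin{IEEEproof}
For a fixed sequence of $s$ fields, the value of $\chi$ at the endpoint is an analytic function of the durations on $[0,\infty)^s$. Its partial derivatives at $0$ are values $Y_w\chi(x)$, and every word occurs for some sequence. This gives (a). For (b), concatenate one suitable sequence for each function. This yields finitely many nonzero analytic functions on one orthant, and their zero sets cannot cover it.
\end{IEEEproof}

\begin{lemma}\label{lem:probe}
Let $Y_1,\ldots,Y_r$ be smooth vector fields, and let $\chi$ be a smooth vector-valued function. Suppose that at each point of a compact set $\cK$ some $Y_w\chi$ is nonzero. Then there are schedules of arbitrarily short duration along which, for every starting point in $\cK$, the function $\chi$ is not identically zero.
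\end{lemma}
\begin{IEEEproof}
We first claim that for every word $w$, compact set $\cK$ and $\gamma>0$ there is a schedule of duration at most $\gamma$ with the following property: if $\chi\equiv0$ along it from $x\in\cK$, then $|Y_w\chi(x)|\le\gamma$.

For the empty word use the empty schedule. To pass from $w$ to $iw$, let $\cK'$ be a compact neighborhood of $\cK$, and take the schedule for $(w,\cK',\tau^2)$ with $\tau$ small. Run it, then follow $Y_i$ for time $\tau$, and then run it again. Let $x'$ and $x''$ be the endpoints of the middle piece. If $\chi\equiv0$ throughout, then $Y_w\chi$ is $O(\tau^2)$ at $x$ and at $x''$. Moreover $x'-x=O(\tau^2)$, and
\begin{equation*}
Y_w\chi(x'')-Y_w\chi(x')=\tau Y_iY_w\chi(x)+O(\tau^2).
\end{equation*}
So $Y_iY_w\chi(x)=O(\tau)$ uniformly on $\cK$, which proves the claim.

By compactness, there are finitely many words and $\kappa>0$ such that $\max_w|Y_w\chi|\ge\kappa$ on $\cK$. Concatenate the schedules for $(w,\cK',\gamma)$ over these words. If $\chi\equiv0$ along the result from $x\in\cK$, then all these $Y_w\chi(x)$ are $O(\gamma)$. This is impossible for small $\gamma$.
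\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:indep}}
We show that a nontrivial relation forces the observation space of $\psi$ to be finite-dimensional, and that this contradicts Assumption \ref{as:nontrivial}. Step 2 uses the classical link between constant-coefficient differential equations and polynomial ideals \cite[Ch.~10]{Sturmfels2002}. Step 3 is related in spirit to the obstruction to linear immersions in \cite{LiuOzaySontag}.

\begin{IEEEproof}
\emph{Step 1: For $\xi\ne\xi'$, the set $D=\{g(\xi)-g(\xi'):g\in\cS\}$ lies in no affine hyperplane and in no proper closed subgroup of $\RR^n$.}

The set $D$ is path connected and contains $y_0=\xi-\xi'$. Let $E$ be the linear span of $D-y_0$. The identity component of a closed subgroup of $\RR^n$ is a linear subspace. Hence every closed subgroup containing $D$ contains $E$, and it suffices to prove $E=\RR^n$.

Let $\Pi$ be the orthogonal projection onto $E^\perp$. For $y\in D$ and $z\in\RR^n$, some element of $\cS$ sends the pair $(\xi,\xi')$ to $(z+y,z)$, since $\cS$ contains all translations. Thus $\Phi_t(z+y)-\Phi_t(z)\in y_0+E$ for $t\ge0$. Differentiation at $t=0$ gives
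\begin{equation*}
\Pi f(z+y)=\Pi f(z).
\end{equation*}
The periods of $\Pi f$ form a closed subgroup containing $D$, and hence $E$. So $Df(z)E\subset E$ for all $z$, and irreducibility gives $E=\RR^n$ or $E=\{0\}$. In the second case $f$ has the period $y_0$. Assumption \ref{as:diss} then gives $\nu y_0^Tf(0)\le b-a\nu^2|y_0|^2$ for all integers $\nu$, which is false.

\emph{Step 2: A nontrivial relation makes the observation space finite-dimensional.}

Suppose that \eqref{eq:relation} is nontrivial. After deleting terms, all $c_j$ are nonzero. Let $X_0=f\cdot\nabla$ and $X_i=\partial_i$ for $1\le i\le n$, and let $\cO$ be the complex span of the functions $X_w\psi$. We apply Lemma \ref{lem:analytic} to the fields $X_0,\pm X_1,\ldots,\pm X_n$ acting simultaneously on $N$ points. By \eqref{eq:relation},
\begin{equation}\label{eq:onO}
\sum_jc_j\varphi(\xi_j)=0\quad\text{for all }\varphi\in\cO .
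\end{equation}
Freezing the coefficients of the differential operator $X_w$ at $\xi_j$ defines polynomials $P_{w,j}\in\CC[\theta]$, $\theta\in\CC^n$, such that
\begin{equation*}
c_j(X_w\varphi)(\xi_j)=(P_{w,j}(\partial)\varphi)(\xi_j)
\end{equation*}
for all smooth $\varphi$. Let $P_w=(P_{w,1},\ldots,P_{w,N})$, and let $\cN\subset\CC[\theta]^N$ be the submodule that these vectors generate.

Each $\varphi\in\cO$ defines a linear functional on $\CC[\theta]^N$ by
\begin{equation*}
(P_1,\ldots,P_N)\mapsto\sum_j(P_j(\partial)\varphi)(\xi_j).
\end{equation*}
This functional vanishes on $\cN$, because \eqref{eq:onO} applies to $X_wH(\partial)\varphi\in\cO$ for every polynomial $H$. It determines all derivatives of $\varphi$ at $\xi_1$, and hence $\varphi$ itself. Therefore
\begin{equation}\label{eq:dim}
\dim\cO\le\dim\bigl(\CC[\theta]^N/\cN\bigr).
\end{equation}

Let $Z\subset\CC^n$ be the common zero set of the $N\times N$ minors formed from the vectors $P_w$. We claim that $Z$ is finite. Otherwise $Z$ contains an algebraic curve. A branch of that curve at infinity has a convergent parametrization
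\begin{equation*}
\theta(\tau)=\tau^{-s}(\theta_0+O(\tau)),\qquad s\ge1,\quad\theta_0\ne0 .
\end{equation*}
After rotating $\tau$, we may assume $\mathrm{Re}\,\theta_0\ne0$. The vectors $P_w(\theta(\tau))$ have rank less than $N$ over the field of meromorphic germs at $\tau=0$. So there are such germs $\mu_1,\ldots,\mu_N$, not all zero, with $\sum_j\mu_j(\tau)P_{w,j}(\theta(\tau))=0$ for every $w$. These identities all hold on one punctured disc, on which $\theta$ and the $\mu_j$ are holomorphic.

For fixed $\tau$ in that disc, they say that all iterated derivatives along our fields of the function
\begin{equation*}
(y_1,\ldots,y_N)\mapsto\sum_jc_j\mu_j(\tau)e^{\theta(\tau)^T(y_j-\xi_j)}
\end{equation*}
vanish at $(\xi_1,\ldots,\xi_N)$. By Lemma \ref{lem:analytic}(a),
\begin{equation}\label{eq:exp}
\sum_jc_j\mu_j(\tau)e^{\theta(\tau)^T(g(\xi_j)-\xi_j)}=0\quad\text{for all }g\in\cS .
\end{equation}
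By Step 1 and Lemma \ref{lem:analytic}(b), there is $g$ for which the numbers $\beta_j=(\mathrm{Re}\,\theta_0)^T(g(\xi_j)-\xi_j)$ are pairwise distinct. As $\tau\downarrow0$, each term of \eqref{eq:exp} with $\mu_j\not\equiv0$ has modulus $\exp(\tau^{-s}(\beta_j+o(1)))$. One of these terms dominates all the others, which contradicts \eqref{eq:exp}. Thus $Z$ is finite.

By the Nullstellensatz, the minors generate an ideal $\mathfrak J$ of finite codimension in $\CC[\theta]$. By Cramer's rule, $\mathfrak J\,\CC[\theta]^N\subset\cN$. Hence \eqref{eq:dim} gives $\dim\cO<\infty$.

\emph{Step 3: The space $\cO$ cannot be finite-dimensional.}

Suppose that it is. Being invariant under every $X_i$, it is then invariant under composition with translations and with $\Phi_t$, $t\ge0$. So is its subspace $\cO_b$ of bounded functions, which is therefore also invariant under $X_0$.

Translations act on $\cO_b$ as commuting isometries for the supremum norm, so they are simultaneously diagonalizable. Hence $\cO_b$ is spanned by characters $\chi(\xi)=e^{\mathrm i\omega^T\xi}$ with $\omega\in\RR^n$. For each of them, $X_0\chi=\mathrm i(\omega^Tf)\chi$ is bounded, so $\omega^Tf$ is bounded. But Assumption \ref{as:diss} gives $r\omega^Tf(r\omega)\le b-ar^2|\omega|^2$ for all $r>0$, which forces $\omega=0$. Thus every bounded member of $\cO$ is constant.

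Now take any $\varphi\in\cO$. By analyticity, $\sup_{\cB}|\cdot|$ is a norm on $\cO$, and the functions $\varphi\circ\Phi_t$ are bounded in this norm. Along some sequence $t_\nu\to\infty$ they converge in $\cO$, and hence locally uniformly on $\RR^n$. Every trajectory enters $\cB$, so the limit is bounded everywhere by $\sup_{\cB}|\varphi|$. It is therefore constant. Since $\Phi_t(\cA)=\cA$, the functions $\varphi\circ\Phi_{t_\nu}$ and $\varphi$ have the same range on $\cA$. It follows that $\varphi$ is constant on $\cA$.

By Assumption \ref{as:nontrivial}, there are distinct $\xi,\xi'\in\cA$. For every $g\in\cS$ we have $\psi\circ g\in\cO$, and so $\psi(g(\xi))=\psi(g(\xi'))$. Composing $g$ with translations shows that every element of the set $D$ of Step 1 is a period of $\psi$. By Step 1, $\psi$ is constant, contrary to hypothesis. Hence \eqref{eq:relation} is trivial.
\end{IEEEproof}

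\end{document}
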